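# How much resetting does a robust PI loop tolerate? Sharp stability limits for the PI plus reset integrator controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear single-input single-output plant with a constant delay is controlled by a PI plus reset integrator (PI+RI) with positive gains, integral time $\tau$ and reset ratio $p_r$. Suppose it is only known that the loop without resets is exponentially stable, with complementary sensitivity peak below $M$. The largest bound on the reset intervals that guarantees exponential stability, for all such plants and all non-Zeno reset sequences, is shown to be
$$\Big(\tfrac{\pi}{4}e^{-\gamma}+o(1)\Big)\,\tau\,e^{\pi/(2p_rM)}\qquad\text{as }p_rM\to0,$$
whatever the delay, where $\gamma$ is Euler's constant. Periodic resetting is asymptotically the worst case, and explicit bounds are given whenever $p_rM<1$. A second result concerns the class of stable base loops that match some monotone reference model within a first-order weight. For this class, the largest reset ratio that is safe without any bound on the intervals is found exactly, in terms of an arithmetic-geometric mean.

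## 1. Introduction

Reset compensation goes back to Clegg's integrator [1]. A simple way of using it is to take a working PI loop and to reset a fraction $p_r$ of its integral term. This gives the PI+CI controller [2] and, if the resetting law is left free, the PI+RI controller of Davó, Gouaisbaut, Baños, Tarbouriech and Seuret [3]. These authors rewrite the delayed PI+RI loop as a sampled-data system, and obtain LMI stability conditions for a given plant and given bounds on the reset intervals.

They also show a stable PI loop that resets destabilize. That loop, however, has a resonance peak above 200 (see Section 4), far from any practical tuning. This raises a question: *how much protection against resets does the classical robustness of the base PI loop give?*

The available tools do not settle it. The Lyapunov-Krasovskii criteria [3,4] start from a plant model. The frequency-response form of the $H_\beta$ condition [5] is infeasible for a reset integrator in the presence of a delay [6, Corollary 2]. For aperiodic sampling, the input-output criteria use gain and passivity properties of the sampling error [7–10] (see the survey [11]). They are sufficient conditions, in which the gain grows linearly with the longest interval. Exact robustness conditions for time-invariant uncertainty are known when the sampling is periodic [12,13]. We know of no sharp counterpart for arbitrary sequences.

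This work gives two answers. Both assume positive gains, a stable base system and reset instants without accumulation.

- If only a bound $M$ on the complementary sensitivity is known and $p_rM<1$, the admissible reset interval is exponential in $1/(p_rM)$. Its exponent and its prefactor are determined as $p_rM\to0$ (Proposition 5). For the same class, the gain and passivity constraints of [7,8] cannot certify more than $\pi\tau/(2p_rM)$.
- If the base loop also meets a bandwidth specification relative to a monotone reference model, no bound on the intervals is needed up to a critical reset ratio. This ratio is computed exactly for the class of all such loops (Proposition 6).

The main idea is to measure signals with half a derivative. In such norms the gain of an arbitrary sample-and-hold grows only logarithmically with the longest interval, and it asymptotically equals the periodic value.

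Three ingredients are borrowed besides the model of [3]. The link between half a derivative and 2-variation is classical [14]. The duality step that bounds sums of squared increments is the one used for Cameron-Martin spaces in [15, Theorem 1.1]. Aligning the phases of a perturbation at all aliased frequencies comes from the periodic theory [12,13].

Section 2 states the problem, and Section 3 contains the results and their proofs. Section 4 presents examples and comparisons, and Section 5 concludes.

*Notation*: $\hat f(\omega)=\int f(t)e^{-j\omega t}dt$ is the Fourier transform, $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$, and $H^1=\{f\in L^2:\dot f\in L^2\}$. For a stable transfer function, $\|\cdot\|_\infty$ is its peak gain. The 2-variation of $f$ on an interval $J$ is the seminorm
$$[f]_J=\sup\Big(\sum_i|f(s_i)-f(s_{i-1})|^2\Big)^{1/2},$$
where the supremum is over finite increasing sequences in $J$, and $[f]=[f]_{\mathbb R}$. The symbol $\sum'$ denotes a sum over positive odd integers, and AGM is the arithmetic-geometric mean. The constant $C$ may change from line to line.

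## 2. Problem statement

The plant is a minimal single-input single-output system $\dot x_p=A_px_p+B_pu$, $y=C_px_p$, with transfer function $P$. The error is $e(t)=-y(t-h)$ with $h\ge0$, and the PI+RI is
$$\dot x_i=\dot x_{ri}=k_ie,\qquad x_{ri}(t_k^+)=0\ \ (k\ge1),\qquad u=k_pe+(1-p_r)x_i+p_rx_{ri}.$$
Throughout, $k_p,k_i>0$, $\tau=k_p/k_i$ and $0<p_r<1$. Signals are taken right-continuous.

A *reset sequence* $0=t_0<t_1<\cdots$ is either finite or tends to infinity. The set of infinite reset sequences with $t_{k+1}-t_k\le\mathcal T$ is denoted by $\mathbb S(\mathcal T)$. No minimum interval is imposed. Every non-Zeno execution of a state-dependent law, such as the zero-crossing law, produces a reset sequence.

### 2.1. Sampled-data form

Following [3], put $z=x_i$, $v=x_i-x_{ri}$ and $X=(x_p,z)$. Then
$$\dot X(t)=\begin{bmatrix}A_p&B_p\\0&0\end{bmatrix}X(t)-\begin{bmatrix}k_pB_pC_p&0\\k_iC_p&0\end{bmatrix}X(t-h)-p_r\begin{bmatrix}B_p\\0\end{bmatrix}v(t),\tag{1}$$
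where $v=v(0)$ on $[0,t_1)$ and $v=z(t_k)$ on $[t_k,t_{k+1})$ for $k\ge1$. Initial histories are continuous. The size of the state is $\rho(t)=\max_{[t-h,t]}\|X\|+|v(t)|$.

The *base system* is (1) with $v=0$, that is, the PI loop. Define
$$L(s)=\Big(k_p+\frac{k_i}{s}\Big)P(s)e^{-hs},\qquad T=\frac{L}{1+L},\qquad G(s)=\frac{T(s)}{1+\tau s}.$$
The base system is exponentially stable if and only if $s\det(sI-A_p)(1+L(s))$ has no zero with $\operatorname{Re}s\ge0$ [16]. In that case, setting $v=0$ for $t<0$,
$$z=z^0+p_r\,g*v\quad(t\ge0),\qquad |z^0(t)|+|\dot z^0(t)|\le Ce^{-\alpha t}\rho(0)\tag{2}$$
for some $\alpha>0$, where $g$ is the exponentially decaying impulse response of $G$. A constant input $v$ gives the equilibrium $X=(0,p_rv)$, so $G(0)=T(0)=1$.

**Definition 1.** The loop is *exponentially stable on* $\mathbb S(\mathcal T)$ if there are $C,\alpha>0$ such that $\rho(t)\le Ce^{-\alpha t}\rho(0)$ for all initial conditions and all sequences in $\mathbb S(\mathcal T)$. The constants may depend on the plant.

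### 2.2. Two classes of base loops

**Definition 2.** Fix $k_p,k_i,h,p_r$ and $M>1$. The class $\mathcal P(M)$ consists of the plants, of any order, whose base system is exponentially stable with $\|T\|_\infty<M$.

- $\mathcal T^*$ is the supremum of the $\mathcal T$ for which all these loops are exponentially stable on $\mathbb S(\mathcal T)$.
- $\mathcal T_{\rm per}$ is the infimum of the $\mathcal T$ for which one of them has an exponentially growing solution with $t_k=k\mathcal T$.

Clearly $\mathcal T^*\le\mathcal T_{\rm per}$.

A *monotone reference model* $T_0$ is the Laplace transform of a probability measure on $[0,\infty)$. Examples are $1$ and $e^{-hs}/(1+\lambda s)^n$ with $\lambda>0$.

**Definition 3.** Fix $k_p,k_i$ and $M,a>0$. The class $\mathcal Q(M,a)$ consists of the pairs $(P,h)$ whose base system is exponentially stable and satisfies, for some monotone reference model $T_0$,
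$$\sup_{\omega\ne0}\Big|\Big(1+\frac a{j\omega}\Big)\big(T(j\omega)-T_0(j\omega)\big)\Big|<M.\tag{3}$$

For $T_0=1$, condition (3) is the usual specification on the sensitivity $1-T$, with peak $M$ and bandwidth $a/M$.

## 3. Exponential stability analysis

### 3.1. Preliminaries

The first proposition reduces stability to a bound on the 2-variation.

**Proposition 1.** *Let the base system be exponentially stable. Suppose that $[z]_{[0,\infty)}\le C\rho(0)$ for all solutions with reset sequence in a set $\mathbb S$. Then these solutions satisfy $\sup_t\rho(t)\le C'\rho(0)$, $x_p(t)\to0$ and $u(t)\to0$. If $\mathbb S\supset\mathbb S(\mathcal T)$, the loop is exponentially stable on $\mathbb S(\mathcal T)$.*

*Proof.* Let $\rho(0)=1$. A function of finite 2-variation is bounded and has a limit. Hence $v$ is uniformly bounded and has a limit $v_\infty$. By stability of the base system, $\rho$ is uniformly bounded and $X\to(0,p_rv_\infty)$. Thus $u=k_pe+z-p_rv\to0$.

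Now take a sequence in $\mathbb S(\mathcal T)$, and divide $[0,NW]$ into $N$ windows of length $W>\mathcal T+h$. On one of them, say $[s,s+W]$, the function $z$ stays within $CN^{-1/2}$ of $c=z(s)$. So does $v$ on $[s+\mathcal T,s+W]$. Therefore
$$\|X(t)-(0,p_rc)\|\le C(N^{-1/2}+e^{-\alpha W}),\qquad t\in[s+W-h,s+W].$$
Since $z$ is then close to both $c$ and $p_rc$, a bound of the same form holds for $(1-p_r)|c|$, and hence for $\rho(s+W)$.

For $N$ and $W$ large, independently of the solution, $\rho$ is thus halved at some time in $[W,NW]$. The remaining reset sequence, after a shift, is again in $\mathbb S(\mathcal T)$. Iteration gives the result. ∎

Instability will be detected by square waves.

**Proposition 2.** *Let the base system be exponentially stable, let $\omega_n=n\pi/\mathcal T$, and put*
$$\Sigma(G)=\sum_{k\ge1}(-1)^k\int_{(k-1)\mathcal T}^{k\mathcal T}g(t)\,dt=\frac4\pi{\sum_n}'\ \frac{\operatorname{Im}G(j\omega_n)}{n}.\tag{4}$$
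*If $p_r\Sigma(G)>1$, the loop with $t_k=k\mathcal T$ has an exponentially growing solution.*

*Proof.* The two expressions agree by the Fourier series of the square wave, whose partial sums are uniformly bounded. The function
$$\Phi(\mu)=p_r\sum_{k\ge1}\mu^{-k}\int_{(k-1)\mathcal T}^{k\mathcal T}g(t)\,dt$$
is continuous on $(-\infty,-1]$, exceeds $1$ at $-1$, and tends to $0$ at $-\infty$. Choose $\mu<-1$ with $\Phi(\mu)=1$.

Apply to (1), from $t=-\infty$, the input $v=\mu^k$ on $[k\mathcal T,(k+1)\mathcal T)$, $k\in\mathbb Z$. The response satisfies $z(k\mathcal T)=\mu^k\Phi(\mu)=\mu^k$. It is therefore a solution of the reset system. ∎

We next introduce the norms. For $\xi>0$, let
$$E_\xi(f)=\int_0^\infty\xi^2e^{-\xi\ell}\,\|f(\cdot+\ell)-f\|_2^2\,d\ell=\frac1{2\pi}\int\frac{2\xi}{\omega^2+\xi^2}\,\big|\widehat{\dot f}(\omega)\big|^2d\omega .\tag{5}$$
Here $f$ is in $L^2$ or is a step function with finitely many jumps, and $\dot f$ is its distributional derivative. The equality follows from Plancherel's theorem.

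**Proposition 3.** *One has $E_\xi(f)\le2\xi\|f\|_2^2$ and $E_\xi(f)\le[f]^2$. If $\psi=\sum c_i\mathbf 1_{J_i}\in L^2$, with bounded non-overlapping intervals $J_i$, then*
$$E_\xi(\psi)\le4\sum_i\tanh(\xi|J_i|/2)\,c_i^2.\tag{6}$$

*Proof.* The first bound is read from (5). The second follows from
$$\|f(\cdot+\ell)-f\|_2^2=\int_0^\ell\sum_{n\in\mathbb Z}|f(s+(n+1)\ell)-f(s+n\ell)|^2ds\le\ell\,[f]^2,\tag{7}$$
because $\xi^2\ell e^{-\xi\ell}$ is a probability density in $\ell$.

By $L^2$ continuity it suffices to prove (6) for finite sums. Minimizing at each frequency shows that
$$E_\xi(\psi)\le2\xi\|\psi-\eta\|_2^2+\tfrac2\xi\|\dot\eta\|_2^2\qquad\text{for all }\eta\in H^1.$$
On $J_i$, with midpoint $s_i$, take $\eta(t)=c_i\big(1-\cosh(\xi(t-s_i))/\cosh(\xi|J_i|/2)\big)$. Take $\eta=0$ elsewhere. Integration gives the right side of (6). ∎

For $a\ge0$, let $\xi(\varphi)=(a^2\cos^2\varphi+\tau^{-2}\sin^2\varphi)^{1/2}$ on $(0,\pi/2)$. Let $\nu_a$ be the image of the measure $d\varphi/(\pi\tau\xi(\varphi))$ under this map. An elementary integral gives
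$$\kappa_a(\omega):=\int\frac{2\xi}{\omega^2+\xi^2}\,d\nu_a(\xi)=\frac1{\sqrt{(\omega^2+a^2)(1+\tau^2\omega^2)}}.\tag{8}$$
Put $\mathcal E_a(f)=\int E_\xi(f)\,d\nu_a=\frac1{2\pi}\int\kappa_a|\widehat{\dot f}|^2d\omega$. The index is dropped when $a=0$. For $f\in L^2$ and $z\in H^1$ we use the pair
$$\mathcal E(f)=\frac1{2\pi}\int\frac{|\omega|\,|\hat f|^2}{\sqrt{1+\tau^2\omega^2}}\,d\omega,\qquad \mathcal N(z)=\frac1{2\pi}\int|\omega|\sqrt{1+\tau^2\omega^2}\,|\hat z|^2d\omega .$$
Note that $\mathcal E\le\mathcal N$ and that the weight in $\mathcal N$ is $1/\kappa$.

Finally, define
$$\sigma(b)=\frac4\pi{\sum_n}'\frac1{n\sqrt{1+(n\pi/b)^2}}=\frac2\pi\int_0^1\frac{\tanh(bs/2)}{s\sqrt{1-s^2}}\,ds.\tag{9}$$
The equality follows from $\tanh(\xi/2)=\sum'4\xi/(\xi^2+n^2\pi^2)$ and (8), with $a=0$ and $\tau=1/b$. It is classical that $\int_0^Ys^{-1}\tanh s\,ds-\ln Y$ decreases to $\ln(4e^\gamma/\pi)$. Since $\int_0^1s^{-1}\big((1-s^2)^{-1/2}-1\big)ds=\ln2$, we obtain
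$$\sigma(b)>\frac2\pi\ln b,\qquad\sigma(b)=\frac2\pi\ln\frac{4e^\gamma b}{\pi}+o(1)\quad(b\to\infty).\tag{10}$$

The following estimate is the core of the analysis.

**Proposition 4.** *Let $(t_k)_{k\in\mathbb Z}$ increase from $-\infty$ to $+\infty$ with gaps at most $\mathcal T$, and put $b=\mathcal T/\tau$. Let $\mathcal Hz=z(t_k)$ on $[t_k,t_{k+1})$. There is a number $\Gamma(b)$, depending only on $b$, such that for all $z\in H^1$*
$$\mathcal E(\mathcal Hz)\le\Gamma(b)^2\,\mathcal N(z),\qquad\|\mathcal Hz-z\|_2^2\le2\mathcal T\sigma(b)\,\mathcal N(z),\tag{11}$$
*and*
$$\Gamma(b)\le1+\frac2\pi\ln(1+14b)\quad(b>0),\qquad\Gamma(b)\le\sigma(b)+o(1)\quad(b\to\infty).\tag{12}$$

*Proof.* The forms $\mathcal E$ and $\mathcal N$ are unchanged when time and $\tau$ are rescaled together. So assume $\mathcal T=1$, $\tau=1/b$ and $\mathcal N(z)=1$. Then $\xi=b\sin\varphi$ and $d\nu=d\varphi/(\pi\sin\varphi)$. Write
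$$v=\mathcal Hz,\qquad m(\ell)=\int\tanh(\xi\ell/2)\,d\nu,\qquad m=m(1)=\sigma(b)/2.$$
The function $m(\cdot)$ is increasing and concave. The proof has four steps.

**1) Increments.** Let $J_i$ be finitely many non-overlapping intervals of length at most $\ell$. Let $c_i$ be the increment of $z$ over $J_i$, and put $\psi=\sum c_i\mathbf 1_{J_i}$. The Cauchy-Schwarz inequality in frequency and (6) give
$$\sum c_i^2=\int\psi\dot z\le\mathcal E(\psi)^{1/2}\mathcal N(z)^{1/2}\le\Big(4m(\ell)\sum c_i^2\Big)^{1/2}.$$
Hence $\sum c_i^2\le4m(\ell)$, and the same holds for countable families.

Choose in each $[t_k,t_{k+1}]$ a point maximizing $|z(t)-z(t_k)|$. The increment bound gives $\|v-z\|_2^2\le4m$, which is the second inequality in (11).

The increments of $v$ along a grid of step $\ell$ are increments of $z$ over non-overlapping intervals of length at most $1+\ell$. By the identity in (7), $\|v(\cdot+\ell)-v\|_2^2\le4\ell\,m(1+\ell)$. The density $\xi^2\ell e^{-\xi\ell}$ has mean $2/\xi$. Jensen's inequality and Proposition 3 now yield
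$$E_\xi(v)\le4\,m\big(1+\tfrac2\xi\big),\qquad E_\xi(v-z)\le8\xi m,\tag{13}$$
where the first bound is the function $m(\cdot)$ evaluated at $1+2/\xi$.

**2) The explicit bound.** Put $\bar m=\int\min(1,5\xi/2)\,d\nu$, so that $\bar m\ge m(5)\ge m$. Use the first bound of (13) for $\xi\ge1/2$ and the second for $\xi<1/2$. In both cases the right side is at most $4\bar m\min(1,5\xi/2)$. By Minkowski's inequality,
$$\mathcal E(v)^{1/2}\le2\bar m+\mathcal E(z)^{1/2}\le2\bar m+1.$$

With $\beta=5b/2$ we have $\pi\bar m=\int_0^{\pi/2}\min(\beta,1/\sin\varphi)\,d\varphi$. For $\beta\le1$ this equals $\pi\beta/2$, which is at most $\ln(1+2e\beta)$ by concavity of the logarithm. For $\beta\ge1$ it equals $\beta\arcsin(1/\beta)+\operatorname{arcosh}\beta$, whose derivative is $\arcsin(1/\beta)\ge1/\beta$. So $\pi\bar m-\ln\beta$ increases to its limit $\ln(2e)$. In all cases $\pi\bar m\le\ln(1+5eb)\le\ln(1+14b)$.

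**3) Short time scales.** From now on $b$ is large and $C$ is an absolute constant. Put $R=\ln m$, so that $1\le R\le b/2$ by (10). Put $m_R=\int_0^R\tanh(\xi/2)\,d\nu$. Direct integration gives
$$2m_R\le\int_0^R\xi\,d\nu\le CR,\qquad\int_1^b\frac{d\nu}\xi\le\frac1\pi .$$
Also, since $\sin\varphi\ge2\varphi/\pi$,
$$m'(1)=\frac b{2\pi}\int_0^{\pi/2}\operatorname{sech}^2\big(\tfrac b2\sin\varphi\big)\,d\varphi\le\frac12 .$$
By concavity and (13), $E_\xi(v)\le4m+4/\xi$.

For $\xi\ge r\ge1$ we have $1-\tanh(\xi/2)\le2e^{-\xi}\le2re^{-r}/\xi$. Hence
$$\nu([r,b])\le\int_r^b\tanh(\xi/2)\,d\nu+re^{-r}.\tag{14}$$
Taking $r=R$ and using $me^{-R}=1$, we obtain
$$\int_R^bE_\xi(v)\,d\nu\le4m^2-4m\,m_R+CR.\tag{15}$$

**4) Long time scales.** It remains to bound $\mathcal E^R(v)=\int_0^RE_\xi(v)\,d\nu$. Let $K(t)=\int_1^be^{-\xi|t|}d\nu$. This kernel is positive, even and decreasing in $|t|$. It satisfies $\int K\le1$ and, by (14), $K(0)\le m+1$. By (8),
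$$0<\hat K\le\kappa,\qquad\kappa-\hat K\le C/\omega^2 .$$
Split $z=z_1+z_2$ with $\hat z_2=(\hat K/\kappa)\hat z$. From $\mathcal N(z)=1$ it follows that
$$\mathcal E(z_1)\le1,\qquad\|\dot z_1\|_2\le C,\qquad\frac1{2\pi}\int\frac{|\hat z_2|^2}{\hat K}\,d\omega\le1.\tag{16}$$
The gaps are at most $1$, so $\|\mathcal Hz_1-z_1\|_2\le\|\dot z_1\|_2$. Proposition 3 then gives $\mathcal E^R(\mathcal Hz_1)\le CR$.

For $z_2$, inequality (6) gives $\mathcal E^R(\mathcal Hz_2)\le4\sum_kw_kz_2(t_k)^2$, where
$$w_k=\int_0^R\tanh\frac{\xi(t_{k+1}-t_k)}2\,d\nu\le\min\{m_R,\ CR\,(t_{k+1}-t_k)\}.$$
Among the points $t_k$ in a bounded interval $J$, all but the last have $[t_k,t_{k+1}]\subset J$. Thus $\sum_{t_k\in J}w_k\le m_R+CR|J|$. Integrating this bound over the level sets of $K$ gives, for every $t$,
$$\sum_kw_kK(t-t_k)\le m_RK(0)+CR\int K\le m\,m_R+CR=:D.$$
For finitely supported real $(c_k)$, the last bound of (16) and $2c_kc_l\le c_k^2+c_l^2$ imply
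$$\Big(\sum_kw_kc_kz_2(t_k)\Big)^2\le\sum_{k,l}w_kw_lc_kc_lK(t_k-t_l)\le D\sum_kw_kc_k^2 .$$
Hence $\sum_kw_kz_2(t_k)^2\le D$, and
$$\mathcal E^R(v)\le(2\sqrt D+C\sqrt R)^2\le4m\,m_R+CR\sqrt m .$$

Adding (15) cancels the terms $4m\,m_R$ and leaves $\mathcal E(v)\le4m^2+C\sqrt m\ln m$. Therefore $\mathcal E(v)^{1/2}\le2m+C(\ln m)/\sqrt m=\sigma(b)+o(1)$. ∎

### 3.2. Main results

**Proposition 5.** *Let $k_p,k_i>0$, $h\ge0$, $M>1$ and $q=p_rM<1$. Then*
$$\frac\tau{14}\Big(e^{\frac\pi2(\frac1q-1)}-1\Big)\le\mathcal T^*\le\mathcal T_{\rm per}\le\tau\,e^{\pi/(2q)}.\tag{17}$$
*As $q\to0$, uniformly in the other parameters, both $\mathcal T^*$ and $\mathcal T_{\rm per}$ equal*
$$\Big(\frac\pi4e^{-\gamma}+o(1)\Big)\,\tau\,e^{\pi/(2q)},\qquad\frac\pi4e^{-\gamma}\approx0.441.\tag{18}$$
*The same statements hold if $\mathcal P(M)$ is restricted to open-loop stable plants.*

*Proof.* Let $b=\mathcal T/\tau$. We prove that $q\Gamma(b)<1$ implies stability of the whole class, and that $q\sigma(b)>1$ implies periodic instability of one open-loop stable member.

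**1) Stability when $q\Gamma(b)<1$.** Take a plant in $\mathcal P(M)$ and a sequence in $\mathbb S(\mathcal T)$. Extend the sequence by $t_k=k\mathcal T$ for $k<0$. For $f\in L^2$, the function $\eta=p_r\,g*f$ is in $H^1$. The bound $|G(j\omega)|^2\le M^2/(1+\tau^2\omega^2)$ gives
$$\mathcal N(\eta)\le q^2\mathcal E(f),\qquad\|\eta\|_2\le q\|f\|_2 .$$

Equip $L^2$ with the equivalent norm $\mathcal E(f)^{1/2}+\epsilon\|f\|_2$. By (11), the operator $\mathcal Kf=\mathcal H(p_r\,g*f)$ has norm at most
$$q\max\big\{1,\ \Gamma(b)+\epsilon\sqrt{2\mathcal T\sigma(b)}\big\}.$$
This is less than $1$ for a small $\epsilon$ independent of the sequence. Moreover, $\mathcal K$ preserves the functions that vanish for $t<0$.

By (2), $v=\mathcal Kv+f_0$, where $f_0=v(0)$ on $[0,t_1)$ and $f_0=z^0(t_k)$ on $[t_k,t_{k+1})$ for $k\ge1$. Here $\|f_0\|_2\le C\rho(0)$. This equation determines its solution interval by interval, so $v$ coincides with the $L^2$ solution given by the contraction principle.

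It follows that $v$, $z$ and $\dot z$ are bounded in $L^2(0,\infty)$ by $C\rho(0)$, uniformly in the sequence. The inequality $(r-s)^2\le2\big|\,r|r|-s|s|\,\big|$ gives $[z]^2_{[0,\infty)}\le4\int_0^\infty|z\dot z|$. Proposition 1 applies.

**2) Instability when $q\sigma(b)>1$.** Let $\omega_n=n\pi/\mathcal T$. By (9), there are $M'\in(1,M)$ and an odd $N$ such that
$$\frac{4p_r}\pi\Big({\sum_{n\le N}}'\frac{M'}{n|1+j\tau\omega_n|}-{\sum_{n>N}}'\frac{M}{n|1+j\tau\omega_n|}\Big)>1.\tag{19}$$
Let $I=\{0,\pm1,\pm3,\dots,\pm N\}$. Put $d_0=1$ and, for positive $n\in I$,
$$d_n=jM'\frac{1+j\tau\omega_n}{|1+j\tau\omega_n|},\qquad d_{-n}=\bar d_n .$$
Then $\operatorname{Re}d_n<0$ for $n\ne0$. For $\epsilon>0$ consider
$$P(s)=\frac s{k_i(1+\tau s)}\sum_{n\in I}\frac{\epsilon\,d_n\,e^{j\omega_nh}}{s-j\omega_n+\epsilon(1-d_n)}.\tag{20}$$
This plant is a lag with lightly damped modes. It is real, strictly proper and stable, and $P(0)=\epsilon/k_i\ne0$. With $\zeta_n=(s-j\omega_n)/\epsilon$,
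$$L(s)=\sum_{n\in I}\frac{d_n\,e^{-\epsilon h\zeta_n}}{\zeta_n+1-d_n}.$$

Let $\operatorname{Re}s\ge0$, $s\ne0$, and choose $n\in I$ with $j\omega_n$ nearest to $s$. All the other terms of the sum are $O(\epsilon)$. In the remaining term, $|e^{-\epsilon h\zeta_n}-1|\le\epsilon h|\zeta_n|$, and $\zeta_n/(\zeta_n+1-d_n)$ is bounded. Hence, uniformly in $s$,
$$1+L(s)=\Big(1-\frac{d_n}{1+\zeta_n}\Big)^{-1}+O(\epsilon).$$
The leading term has modulus at least $1/(1+M')$. For small $\epsilon$ there is thus no characteristic root at such $s$. There is none at $s=0$ because $P(0)\ne0$. The base system is therefore exponentially stable, and
$$T(s)=\frac{d_n}{1+\zeta_n}+O(\epsilon).$$

So $P\in\mathcal P(M)$ for small $\epsilon$. Moreover, $G(j\omega_n)\to jM'/|1+j\tau\omega_n|$ as $\epsilon\to0$, for positive odd $n\le N$. The remaining terms of (4) are controlled by $\|T\|_\infty<M$. By (19), $p_r\Sigma(G)>1$ for small $\epsilon$, and Proposition 2 applies.

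**3) Evaluation of the thresholds.** The first inequalities of (10) and (12), with Steps 1 and 2, give (17). Now let $c^*=\frac\pi4e^{-\gamma}$ and $b=c\,e^{\pi/(2q)}$, with $c>0$ fixed. As $q\to0$,
$$\sigma(b)=\frac1q+\frac2\pi\ln\frac c{c^*}+o(1),\qquad\Gamma(b)\le\sigma(b)+o(1).$$
For small $q$, Step 1 applies if $c<c^*$ and Step 2 applies if $c>c^*$. Both conditions involve only $c$ and $q$, which proves (18). ∎

By Proposition 5, a peak bound alone makes no positive reset ratio safe for all resetting laws. A bandwidth specification does.

**Proposition 6.** *Let $k_p,k_i,M,a>0$ and*
$$p^*=\frac{\operatorname{AGM}(1,a\tau)}{M+\operatorname{AGM}(1,a\tau)}.\tag{21}$$

*(i) Let $p_r\le p^*$ and $(P,h)\in\mathcal Q(M,a)$. For all reset sequences, $x_p(t)\to0$, $u(t)\to0$ and $\sup_t\rho(t)\le C\rho(0)$, with $C$ independent of the sequence. The loop is exponentially stable on $\mathbb S(\mathcal T)$ for every finite $\mathcal T$.*

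*(ii) If $p_r>p^*$, some pair $(P,0)\in\mathcal Q(M,a)$ has an exponentially growing solution under periodic resets.*

*Proof.* By (8) and Gauss's integral for the arithmetic-geometric mean,
$$A:=2\nu_a((0,\infty))=\frac2\pi\int_0^\infty\kappa_a\,d\omega=\frac2\pi\int_0^{\pi/2}\frac{d\varphi}{\sqrt{a^2\tau^2\cos^2\varphi+\sin^2\varphi}}=\frac1{\operatorname{AGM}(1,a\tau)}.$$
Thus $p^*=1/(1+MA)$.

**1) Gain of $G$ in 2-variation.** Write $G=G_0+G_1$ with $G_0=T_0/(1+\tau s)$, and let $g_0,g_1$ be the impulse responses. Both are bounded and integrable. Let $f$ be a step function with finitely many jumps. Since $g_0$ is a probability density, Minkowski's inequality gives $[g_0*f]\le[f]$.

By (3), $|G_1(j\omega)|\le M'|\omega|\kappa_a(\omega)$ for some $M'<M$. Let $c_i$ be the increments of $g_1*f$ over finitely many non-overlapping intervals $J_i$, and put $\psi=\sum c_i\mathbf 1_{J_i}$. The Cauchy-Schwarz inequality and Proposition 3 give
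$$\sum c_i^2=\int\psi\,(g_1*\dot f)\le M'\,\mathcal E_a(\psi)^{1/2}\mathcal E_a(f)^{1/2}\le M'\Big(2A\sum c_i^2\Big)^{1/2}\Big(\frac A2\Big)^{1/2}[f].$$
Therefore
$$[g*f]\le(1+M'A)\,[f].\tag{22}$$

**2) Proof of (i).** Fix $t_f>0$. Let $f(t)=v(\min(t,t_f))$ for $t\ge0$, and $f=0$ for $t<0$. Up to a step function with at most two jumps, each of size at most $C\rho(0)$, $f$ is the composition of $z$ with a nondecreasing map into $[0,t_f]$. Such a composition cannot increase the 2-variation. So $[f]\le[z]_{[0,t_f]}+C\rho(0)$. By (2) and (22),
$$[z]_{[0,t_f]}\le C\rho(0)+p_r(1+M'A)\,[z]_{[0,t_f]}.$$
The left side is finite because $z$ is locally Lipschitz, and $p_r(1+M'A)<1$. Let $t_f\to\infty$ and apply Proposition 1.

**3) Proof of (ii).** Suppose $p_r(1+MA)>1$, and choose $M'\in(0,M)$ with $p_r(1+M'A)>1$. With $\omega_n=n\pi/\mathcal T$ and positive integers $r,N$, define
$$T_0(s)=\Big(1+\frac{3\mathcal Ts}{2r}\Big)^{-r},\qquad T(s)=T_0(s)+\frac s{s+a}\sum_{|n|\le N,\ n\text{ odd}}\frac{\epsilon\,d_n}{s-j\omega_n+\epsilon}.$$
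Here $|d_n|=M'$ and $d_{-n}=\bar d_n$. For $n>0$, $d_n$ has the argument of $(j\omega_n+a)(1+j\tau\omega_n)$.

The sum has peak gain at most $M'+O(\epsilon)$ and equals $d_n+O(\epsilon)$ at $j\omega_n$. So (3) holds for small $\epsilon$, and $G_1(j\omega_n)\to jM'\omega_n\kappa_a(\omega_n)$ for positive odd $n\le N$. By (4),
$$\liminf_{\epsilon\to0}\Sigma(G_1)\ge\frac4{\mathcal T}\Big(M'{\sum_{n\le N}}'\kappa_a(\omega_n)-M{\sum_{n>N}}'\kappa_a(\omega_n)\Big).$$
The Riemann sum $\frac4{\mathcal T}\sum'\kappa_a(\omega_n)$ tends to $A$ as $\mathcal T\to\infty$.

The density $g_0$ has mean $\frac32\mathcal T+\tau$ and variance $9\mathcal T^2/(4r)+\tau^2$. Its mass on $(\mathcal T,2\mathcal T)$ tends to $1$ as $r,\mathcal T\to\infty$, so $\Sigma(G_0)\to1$. Choosing $r$ and $\mathcal T$ large, then $N$ large, then $\epsilon$ small, gives $p_r\Sigma(G)>1$.

It remains to realize $T$ by a plant. It is real, stable and strictly proper, with $T(0)=1$. Write $T=n_T/d_T$ with $d_T$ Hurwitz, so that $d_T-n_T=s\tilde d$ for a polynomial $\tilde d$. For $h=0$, the strictly proper plant
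$$P=\frac{n_T}{k_i(1+\tau s)\tilde d}$$
has complementary sensitivity $T$. With a minimal realization, the characteristic polynomial of its base system divides $(1+\tau s)d_T$. Hence $(P,0)\in\mathcal Q(M,a)$, and Proposition 2 applies. ∎

**Remark.** Part (ii) uses the freedom to choose the reference model and the delay. For a fixed $T_0$, such as $T_0=1$, or a fixed $h>0$, only the sufficiency of (21) is claimed.

## 4. Examples

### 4.1. Loops with a known resonance peak

The loop destabilized in [3, Section 4.1] has $P=1/s$, $h=1$, $k_p=1.4$ and $k_i=0.3$. Evaluation at $\omega=1.4168$ gives $|T(j\omega)|>200$. With $p_r=0.5$ it lies far outside the range $q<1$.

Inside that range, Proposition 5 can be compared with two standard arguments applied to the whole class $\mathcal P(M)$.

The first combines, with constant multipliers, the constraints $\|x_{ri}\|_2\le\frac{2\mathcal T}\pi\|\dot z\|_2$ and $\int x_{ri}\dot z\ge0$ of [7,8]. Let $F=-p_rsG/(1-p_rG)$ be the transfer function from $x_{ri}$ to $\dot z$. The test fails if $\operatorname{Re}F\ge0$ and $|F|\ge\pi/(2\mathcal T)$ at some frequency. Plants of the form (20), with a single mode of high frequency, bring $F$ arbitrarily close to $q/\tau$ at that frequency. So this test cannot certify more than $\pi\tau/(2q)$.

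The second is the $L^2$ small-gain theorem for $p_rT$ and $\mathcal H(1+\tau s)^{-1}$. The signal $z=e^{-|t|/\tau}$, held on $[0,\mathcal T)$, shows that the latter operator has gain at least $\sqrt{\mathcal T/(2\tau)}$. So this test cannot certify more than $2\tau/q^2$.

| $p_r$ | 0.2 | 0.1 | 0.05 |
|---|---|---|---|
| Gain and passivity, at most | 6.3 | 12.6 | 25.2 |
| $L^2$ small gain, at most | 32 | 128 | 512 |
| Guaranteed by (17) | 7.8 | $4.2\cdot10^3$ | $1.2\cdot10^9$ |
| Upper bound in (17) | 536 | $2.9\cdot10^5$ | $8.3\cdot10^{10}$ |

*Table 1. Values of $\mathcal T/\tau$ for $M=1.25$ and any delay.*

These figures concern the whole class. For a single known plant, a model-based test such as that of [3] may certify more.

### 4.2. An uncertain process with dead time

Let $P(s)=K_0(1+\Delta(s))/(1+\tau s)$, where $\Delta$ is any stable proper rational function with $\|\Delta\|_\infty\le0.1$. Take $K_0k_p=2$ and $h\le3\tau/16$. The nominal loop is $L_0=\omega_ce^{-hs}/s$ with $\omega_c=2/\tau$. It is stable because $\omega_ch\le3/8<\pi/2$, and
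$$|1+L_0(j\omega)|^2\ge1-2\omega_ch+\frac{\omega_c^2}{\omega^2}\ge\frac14+\frac{\omega_c^2}{\omega^2}.$$
Thus $|L_0\Delta|\le0.1\,|1+L_0|$, and the base system is stable for every such $\Delta$. Moreover, $|1+L|\ge0.45\,|1+a/(j\omega)|$ with $a=4/\tau$. So (3) holds with $T_0=1$ and $M=2.23$.

Since $\operatorname{AGM}(1,4)=2.243\ldots$, we get $p^*>1/2$. Half of the integral term may therefore be reset by any non-Zeno law, whatever the order of the unmodelled dynamics.

## 5. Conclusions

The protection that a robust PI tuning gives against resets has been quantified for two classes of stable base loops. Under a peak bound, the admissible reset interval is exponential in $1/(p_rM)$, and irregular resetting is asymptotically no worse than periodic resetting as $p_rM\to0$. Under a bandwidth specification relative to an arbitrary monotone reference model, the critical reset ratio is exactly (21).

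Two questions remain open. One is the exact critical ratio for a fixed reference model. The other is how the limits improve when the plant order is bounded, since no such bound was imposed on the destabilized plants constructed here.
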